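# Adversarially Robust Generalization Requires More Data or More Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt, Santurkar, Tsipras, Talwar and Mądry showed that on binary data, an $\ell_\infty$-robust linear classifier can need polynomially many samples, whereas a classifier that first thresholds every pixel needs only one. We ask how many neurons it takes to obtain this saving. We consider arbitrary functions of $m$ linear measurements, which include networks of any depth with $m$ first-layer units, and determine their robust sample complexity in the Bernoulli model up to constant factors. At radius $\varepsilon$, it is governed by the signal in the best $m/\varepsilon+1/\varepsilon^2$ pixels. When $\varepsilon$ is small but much larger than the pixel bias, we also find the asymptotically exact error: one neuron is worth $1/\varepsilon$ unperturbed pixels. Our main lower bound applies to all bounded product distributions. Its proof adds noise drawn uniformly from the zonotope of the first layer.

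## 1 Introduction

A classifier that must withstand adversarial perturbations can need far more training data than one that only has to be accurate. Schmidt et al. [13] proved this for a mixture of two Gaussians, where no choice of model avoids the cost. They also found that on binary data the model matters a great deal. In their $d$-dimensional Bernoulli model, robust linear classifiers need about $\sqrt d$ samples at the largest radius they can tolerate. Once each pixel is thresholded, a single sample gives robustness at every radius below $1$.

These two classifiers are far apart in size: one has a single neuron and the other has $d$. The comparison does not tell us whether a few well-chosen neurons, perhaps followed by a deep network, would do as well as the full thresholding layer. This suggests the following question:

> *How many samples does a neuron save in adversarially robust learning?*

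We answer it for classifiers of *width* $m$, meaning that the input enters through $m$ linear measurements and all later computation is unrestricted. With the parameters of [13] and a constant radius, there are constants $c,C$ such that no amount of data suffices when $m\le c\sqrt d$. For $C\sqrt d\le m\le d$, the sample complexity is
$$\Theta\left(\frac{d}{m\log(ed/m)}\right).$$
Thus a constant fraction of the thresholding layer is needed to obtain its full benefit, regardless of depth.

Our bounds also give the dependence on the radius, which has a sharp transition. With unlimited data, the required width jumps from $1$ to order $d^{1/4}$ as the radius crosses the absolute mean of a pixel.

### 1.1 A motivating example: Pooling before thresholding

One neuron can protect several pixels. Let $p<1/\varepsilon$ be odd. A sum of $p$ pixels in $\{\pm1\}$ has absolute value at least $1$, and a perturbation of size $\varepsilon$ changes it by less than $1$. The adversary therefore cannot change its sign. With $m$ disjoint blocks, we obtain $m$ incorruptible votes based on about $m/\varepsilon$ pixels.

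This construction makes no use of overlapping blocks, unequal weights within a block, or depth. Our main task is to prove that these possibilities offer no substantial improvement. Up to constants, the better of this classifier and a linear one is always optimal.

### 1.2 Outline of the paper

Section 2 states the results for the Bernoulli model. Sections 3 and 4 present the two inequalities behind them and explain the proof ideas. Sections 5 and 6 cover related work and open questions. The appendices contain complete proofs.

## 2 Theoretical Results

Throughout, $0<\varepsilon<1$ and $0<\tau\le1/4$. Logarithms are natural, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive universal constants unless stated otherwise.

In the *$(\theta,\tau)$-Bernoulli model* [13], with $\theta\in\{\pm1\}^d$, the label $y\in\{\pm1\}$ is uniform. Given $y$, the pixels $x_i\in\{\pm1\}$ are independent with means $2\tau y\theta_i$. The *robust error* of $f:\mathbb R^d\to\{\pm1\}$ is
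$$\mathbb P\big[\exists x':\ \|x'-x\|_\infty\le\varepsilon,\ f(x')\ne y\big].$$

**Definition 1 (Width).** A classifier has *width $m$* if it equals $x\mapsto g(Ax)$ for some $A\in\mathbb R^{m\times d}$ and some Borel function $g:\mathbb R^m\to\{\pm1\}$.

This covers every layered network with $m$ first-layer units. It also covers networks with arbitrary skip connections and $m$ units in total. Weights and activation functions are unrestricted.

Let $R_\varepsilon(n,m)$ be the least expected robust error of a learner that receives $n$ samples and outputs a width-$m$ classifier, when $\theta$ is uniform. Both $A$ and $g$ may depend on the samples. This is also the minimax error, since a learner can randomize the sign of each coordinate. We write $n=\infty$ when the learner is given $\theta$.

### 2.1 Trading samples for width

Define
$$k=\min\Big\{d,\ \Big\lceil \frac m\varepsilon+\frac1{\varepsilon^2}\Big\rceil\Big\},\qquad \Lambda=k\tau^2\min\Big\{1,\ \tau^2n^2,\ \tau^2n\log\frac{ed}{k}\Big\}.$$
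Up to constants, $\Lambda$ is the expected squared signal-to-noise ratio of the $k$ pixels about which the learner is most certain.

**Theorem 2.** *For all integers $d,m,n\ge1$,*
$$\tfrac12-54\sqrt\Lambda\ \le\ R_\varepsilon(n,m)\ \le\ 2e^{-c\Lambda}.$$
*The upper bound is attained in time $O(nd)$ by a majority vote of at most $m$ linear threshold units.*

Solving for $n$ gives the sample complexity.

**Corollary 3.** *If $k\tau^2\le c$, no number of samples gives expected robust error at most $1\%$ at width $m$. If $k\tau^2\ge C$, the least sufficient number is*
$$\Theta\left(1+\frac1{\tau^2\sqrt k}+\frac1{\tau^4k\log(ed/k)}\right).$$

In the regime $\tau=\Theta(d^{-1/4})$ of [13], this is $\Theta\big((d/k)/\log(ed/k)\big)$. Constant $\varepsilon$ gives the formula in the introduction.

For $m=1$ and $d^{-1/2}\le\varepsilon\le c\tau$, we obtain $\Theta(\varepsilon^2d/\log(e\varepsilon^2d))$, attained by a linear classifier. Hence the lower bound $\Omega(\varepsilon^2d/\log d)$ of [13] is tight in this range, including its logarithm, whenever $\varepsilon^2d\ge d^{\Omega(1)}$.

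### 2.2 Unlimited data

Corollary 3 indicates a change of behavior when $\varepsilon$ is of order $\tau$. The next theorem locates it.

**Theorem 4.** *If $\varepsilon<2\tau$, then $R_\varepsilon(\infty,1)\le\exp(-(2\tau-\varepsilon)^2d/2)$. If $\varepsilon>2\tau$, then in every dimension,*
$$R_\varepsilon(\infty,m)\ \ge\ \frac12-2\tau\sqrt{\frac{2m}{\varepsilon-2\tau}}.$$

So for large $d$, one neuron suffices at $\varepsilon=1.99\tau$. At $\varepsilon=2.01\tau$, width $\Theta(1/\tau)$ is necessary and, by Theorem 2, sufficient. For linear classifiers at radius $3\tau$, the bound reads $1/2-\sqrt{8\tau}$, compared with $1/6$ in [13].

### 2.3 The exact value of a neuron

Let $R_{\rm std}(n,j)$ be the least expected *standard* error of a learner whose classifier depends on at most $j$ pixels. The learner may choose these pixels after seeing its $n$ samples.

**Theorem 5.** *As $\varepsilon\to0$ and $\tau/\varepsilon\to0$, uniformly in $d$, $m$ and $1\le n\le\infty$,*
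$$R_\varepsilon(n,m)=R_{\rm std}(n,m/\varepsilon)+o(1).$$
*Moreover, $R_\varepsilon(\infty,m)=\Phi\big(-2\tau\sqrt{\min\{d,m/\varepsilon\}}\big)+o(1)$.*

The optimal classifier uses disjoint blocks as in Section 1.1, but rounds each block sum instead of keeping only its sign.

## 3 Lower Bounds for Product Distributions

Our main inequality does not require binary pixels. Let $y$ be uniform, and let $x$ have conditional law $P^y=\bigotimes_iP_i^y$ on $[-1,1]^d$. Write $P_i^\pm=(1\pm\rho_i)M_i$, where $M_i=(P_i^++P_i^-)/2$, and put
$$\omega_i=\tfrac12W_1(P_i^+,P_i^-),\qquad \chi_i=\int\rho_i^2\,dM_i.$$
Here $W_1$ is the Wasserstein distance, the least expected displacement in a coupling. The quantity $\chi_i$ measures how informative pixel $i$ is.

For a nonnegative vector $v$ and real $j\ge0$, let
$$\operatorname{top}(v,j)=\max\Big\{\sum_i\pi_iv_i:\ \pi\in[0,1]^d,\ \sum_i\pi_i\le j\Big\}.$$
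For an integer $j\le d$, this is the sum of the $j$ largest entries. It is nondecreasing and concave in $j$, and vanishes at $0$.

**Theorem 6.** *For every $r\in(0,\varepsilon]$, every width-$m$ classifier has robust error at least*
$$\frac12-\Bigg(\sum_{i:\ \omega_i>\varepsilon-r}\chi_i+\operatorname{top}\Big(\chi,\frac{2m}r\Big)\Bigg)^{1/2}.$$

The Gaussian lower bound of [13] moves the two classes to a common distribution, with every pixel *always* moving by at most $\varepsilon$. Against a narrow classifier, Theorem 6 shows that it is enough for weakly informative pixels to move by less than $\varepsilon$ *on average*. The Bernoulli model separates these conditions, because matching its classes requires rare moves of length $2$.

We now describe the proof, which is given in Appendix A. Let $a_1,\dots,a_d$ be the columns of $A$. The adversary can shift $Ax$ by any vector in $\varepsilon Z$, where $Z=\sum_i[-a_i,a_i]$ is a zonotope. We spend part of this budget on a uniformly random point $U\in rZ$.

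Changing pixel $i$ shifts $Ax$ along $a_i$. If the chord of $rZ$ through $U$ in this direction extends far enough on both sides, the noise conceals the jump. We call such a pixel *hidden*. Its effect can be treated as a continuous drift of speed $\omega_i$, which the remaining budget cancels.

The other pixels are *exposed*. A volume identity shows that at most $2m/r$ pixels are exposed on average, whatever the matrix $A$. Since the exposed set is independent of $x$, these pixels contribute only the square root of their total information.

## 4 Lower Bounds with the Exact Constant

For $b\in[-\frac12,\frac12]^d$, let $\mathcal D_b$ be the distribution with a uniform label $y$ and conditionally independent pixels $x_i\in\{\pm1\}$ of means $yb_i$. In this case $\omega_i=|b_i|$ and $\chi_i=b_i^2$. Write $T_b(j)=\operatorname{top}(\chi,j)$.

**Theorem 7.** *Let $\beta=\|b\|_\infty$ and $e^*=\Phi\big(-\sqrt{T_b(m/\varepsilon)}\big)$. Under $\mathcal D_b$, the following hold.*

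*(a) For each $\gamma\in(0,1/4)$, every width-$m$ classifier has robust error at least $e^*-2\gamma-C_\gamma\beta/\varepsilon$, where $C_\gamma$ depends only on $\gamma$. The same bound holds for the standard error of every classifier that depends on at most $m/\varepsilon$ pixels.*

*(b) Some width-$m$ classifier that depends on at most $m/\varepsilon$ pixels has robust error at most $e^*+C(\varepsilon+\sqrt\beta+\beta/\sqrt\varepsilon)$.*

Part (a) needs two further ideas. First, a binary pixel can be hidden whenever its chord has length at least $2$, even if $U$ is near an endpoint. This lowers the mean number of exposed pixels to $m/r$.

Second, a bound on the mean alone does not suffice. Many pixels might be exposed precisely when the classifier is undecided. We rule this out by showing that the bound $m/r$ persists, up to a small error, when $U$ is reweighted by a Lipschitz function. A differential inequality involving the Gaussian isoperimetric profile then gives the exact error.

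## 5 Related Work

To our knowledge, the dependence of robust sample complexity on width in the Bernoulli model has not been studied before.

- The closest results are those of Schmidt et al. [13] and Nakkiran [10]. Both compare linear classifiers with full thresholding. Nakkiran uses this comparison to argue that robustness requires capacity, as Mądry et al. [9] observed empirically. Our bounds cover all intermediate widths and allow arbitrary processing after the first layer.

- Bhagoji, Cullina and Mittal [1] and Dan, Wei and Ravikumar [4] obtain sharp results for the Gaussian model. Linear classifiers are optimal in their settings, so width plays no role. We use the connection between robustness and transport developed in [1].

- Li et al. [8] prove exponential lower bounds on network size for specially constructed distributions, using VC dimension. Our width-$m$ class has infinite VC dimension already at $m=1$, and our distribution is fixed and explicit.

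- Bubeck and Sellke [2] and Shmalo [14] bound the Lipschitz constant of models that fit noisy labels. The latter also treats functions that factor through a linear projection. Egosi, Yehudai and Shamir [5] study the width needed for robust memorization. These works concern fitting a finite data set, whereas we bound test error.

**Techniques.** Conditioning on the training set and passing to the posterior follows [13]. Differentiating along a path of product measures is the Margulis–Russo method. Our estimate for exposed pixels parallels the decision tree inequality of O'Donnell and Servedio [11].

Noise shaped by a linear image of a norm ball appears in the privacy mechanism of Hardt and Talwar [7]. Guo, Fang and Lu [6] use directional variation of an auxiliary density for vector balancing. The unweighted case of our identity (3) is the classical formula for the volume of a polytope in terms of its facets.

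**Zonotope sparsification.** An $m$-dimensional zonotope can be approximated to relative error $\varepsilon$ with $O(m\log m/\varepsilon^2)$ generators [15], and the dependence on $m$ was recently made linear [12]. These results also suggest that a narrow robust classifier uses few pixels. Their dependence on $\varepsilon$ does not reach the scale $m/\varepsilon$ needed here.

## 6 Discussion and Future Directions

In the Bernoulli model, width and data substitute for each other at an explicit rate, down to a minimum width below which data no longer helps. Depth cannot compensate for a narrow first layer. The results concern linear bottlenecks at the input, and do not constrain a first layer of rank $d$, as is common in convolutional networks.

We leave three refinements open.

**The critical radius.** With unlimited data, our width bounds match for $\varepsilon\ge(2+\delta)\tau$, for any fixed $\delta>0$. What happens as $\varepsilon/\tau\to2$?

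**The constant at a fixed radius.** For fixed $\varepsilon$ and small $\tau$, the proof of Theorem 7 places the value of a neuron between $\lceil1/\varepsilon\rceil-1$ and $1/\varepsilon$ pixels. Can overlapping blocks recover the difference?

**Very small error.** Our lower bounds address constant error. Is the exponent in the upper bound of Theorem 2 optimal as $\Lambda\to\infty$, when $\varepsilon\ge3\tau$?

## References

[1] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[2] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

[3] L. H. Y. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[4] C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*, 2020.

[5] A. Egosi, G. Yehudai, O. Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.

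[6] S. Guo, E. X. Fang, J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[7] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[8] B. Li, J. Jin, H. Zhong, J. E. Hopcroft, L. Wang. Why robust generalization in deep learning is difficult: Perspective of expressive power. *NeurIPS*, 2022.

[9] A. Mądry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[10] P. Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv:1901.00532, 2019.

[11] R. O'Donnell, R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 2007.

[12] V. Reis, T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

[13] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Mądry. Adversarially robust generalization requires more data. arXiv:1804.11285, 2018.

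[14] Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

[15] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the AMS*, 1990.

## A Omitted proofs for product distributions

### A.1 Setup and two lemmas

Fix $f(x)=g(Ax)$. Constant classifiers have error $1/2$, so assume $A\ne0$. By restricting to the range of $A$, we may assume that it has rank $m$, since decreasing $m$ only strengthens the claimed lower bounds.

The zonotope $Z=A[-1,1]^d$ is then the unit ball of a norm $\|\cdot\|_Z$ on $\mathbb R^m$. Distances and Lipschitz constants on $\mathbb R^m$ refer to this norm. For Lipschitz $\phi$, put $\partial_i\phi=\langle a_i,\nabla\phi\rangle$. Almost everywhere,
$$\sum_i|\partial_i\phi|=\max_{z\in Z}\langle z,\nabla\phi\rangle\le\operatorname{Lip}(\phi).\tag{1}$$

Let $\Omega_\pm$ be the set of $z$ such that $g=\pm1$ throughout $z+\varepsilon Z$. The robust error of $f$ is $\mathrm{err}=(e_++e_-)/2$, where $e_\pm=P^\pm(Ax\notin\Omega_\pm)$. If $\Omega_-$ is empty, then $\mathrm{err}\ge1/2$ and we are done. Otherwise let $D(z)$ be the distance from $z$ to $\Omega_-$. This function is $1$-Lipschitz. It is at least $2\varepsilon$ on $\Omega_+$, because $\varepsilon$-balls centered in $\Omega_+$ and in $\Omega_-$ are disjoint.

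Let $K=rZ$, let $U$ be uniform on $K$ and independent of $x$, and set $Y=Ax+U$. Then $Y$ has a density. Almost surely $\|U\|_Z<r$, so
$$Ax\in\Omega_-\ \Rightarrow\ D(Y)<r,\qquad Ax\in\Omega_+\ \Rightarrow\ D(Y)>2\varepsilon-r.\tag{2}$$

The *$i$-th chord* at $u\in K$ is the interval $\{s\in\mathbb R:u+sa_i\in K\}$. Let $K_i$ be the set of $u\in K$ whose $i$-th chord contains $[-2,2]$. Let $K_i'$ be the set of those whose $i$-th chord has length at least $2$.

**Lemma 8.** *(a) $\sum_i\mathbb P[U\notin K_i]\le2m/r$.*

*(b) For every nonnegative Lipschitz function $q$,*
$$\sum_i\mathbb E\big[q(U)\mathbf 1\{U\notin K_i'\}\big]\le\frac mr\,\mathbb E\,q(U)+2\operatorname{Lip}(q).$$

*Proof.* At a point $u$ of a facet of $K$ with outer unit normal $\nu$, we have $\langle u,\nu\rangle=\max_{z\in K}\langle z,\nu\rangle=r\sum_i|\langle a_i,\nu\rangle|$. The divergence theorem for the field $q(u)u$ gives
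$$\sum_i\int_{\partial K}q\,|\langle a_i,\nu\rangle|=\frac1r\int_K\big(mq+\langle u,\nabla q\rangle\big)\le\frac mr\int_Kq+\operatorname{Lip}(q)\operatorname{vol}(K).\tag{3}$$

Zero columns contribute nothing to either sum in the lemma. For $a_i\ne0$, decompose $K$ along the lines $w+\mathbb Ra_i$, where $w\in a_i^\perp$. The volume element is $\|a_i\|_2\,ds\,dw$. If a line meets $K$ in a segment with endpoints $u_0,u_1$, then integrating $q(u_0)+q(u_1)$ against $\|a_i\|_2\,dw$ gives $\int_{\partial K}q|\langle a_i,\nu\rangle|$.

For (a), each line meets $K\setminus K_i$ in a set of $s$-length at most $4$. Hence $\operatorname{vol}(K\setminus K_i)\le2\int_{\partial K}|\langle a_i,\nu\rangle|$. Sum over $i$ and use (3) with $q=1$.

For (b), every point of a segment satisfies $2q\le q(u_0)+q(u_1)+\int|\partial_iq|\,ds$. On a segment of $s$-length less than $2$, this implies $\int q\,ds\le q(u_0)+q(u_1)+\int|\partial_iq|\,ds$. The set $K\setminus K_i'$ is the union of these short segments, so
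$$\int_{K\setminus K_i'}q\le\int_{\partial K}q\,|\langle a_i,\nu\rangle|+\int_K|\partial_iq|.$$
Sum over $i$ and apply (1) and (3). ∎

Next we interpolate between the classes. For $t\in[-1,1]$, let $\mathbb E_t$ denote expectation over $U$ and $x\sim\bigotimes_i(1+t\rho_i)M_i$. For $|t|<1$, define
$$\zeta_i=\frac{\rho_i(x_i)}{1+t\rho_i(x_i)}.$$
These variables are independent and centered, with $\mathbb E_t\zeta_i^2\le\chi_i/(1-|t|)$. For any bounded $F$ not depending on $t$, the product rule gives $\frac d{dt}\mathbb E_tF=\sum_i\mathbb E_t[\zeta_iF]$.

**Lemma 9.** *For every Lipschitz $\phi$ and $|t|<1$,*
$$\mathbb E_t\big[\zeta_i\mathbf 1\{U\in K_i\}\phi(Y)\big]\le\omega_i\,\mathbb E_t|\partial_i\phi(Y)|.$$
*For the distribution $\mathcal D_b$, the same holds with $K_i'$ in place of $K_i$ and $4|b_i|$ in place of $\omega_i$.*

*Proof.* Condition on all pixels except $x_i$, and put $z=\sum_{j\ne i}x_ja_j$. Define
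$$h(s)=\frac1{\operatorname{vol}(K)}\int_{K_i}\phi(z+sa_i+u)\,du.$$
The conditional left side is
$$\tfrac12\Big(\int h\,dP_i^+-\int h\,dP_i^-\Big)\le\omega_i\sup_{|s|\le1}|h'(s)|.$$
By dominated convergence,
$$|h'(s)|\le\frac1{\operatorname{vol}(K)}\int_{K_i+sa_i}|\partial_i\phi(z+u)|\,du.$$
For all $s,x_i\in[-1,1]$, we have $K_i+sa_i\subseteq K+x_ia_i$. Thus $|h'(s)|\le\mathbb E_U|\partial_i\phi(z+x_ia_i+U)|$ for every value of $x_i$. Averaging over $x_i$ proves the first claim.

For the second claim, $K_i'+sa_i\subseteq(K+a_i)\cup(K-a_i)$ whenever $|s|\le1$. Indeed, the translates by $\pm1$ of an interval of length at least $2$ cover every intermediate translate. Each value of $x_i\in\{\pm1\}$ has probability at least $1/4$, so the same argument loses at most a factor of $4$. ∎

### A.2 Proof of Theorem 6

Put $v=\varepsilon-r$ and $H=\{i:\omega_i>v\}$. Let $V$ be the expression under the square root in the theorem. Set $\xi_i=1$ for $i\in H$, and $\xi_i=\mathbf 1\{U\notin K_i\}$ otherwise. Lemma 8(a) gives $\sum_i\chi_i\,\mathbb E\xi_i\le V$.

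For $\eta>0$, choose a smooth nondecreasing function $\psi$ that is $0$ on $(-\infty,-\eta]$ and $1$ on $[\eta,\infty)$. Define
$$\phi_t(z)=\psi(D(z)-\varepsilon-vt),\qquad G(t)=\mathbb E_t\phi_t(Y).$$
For $|t|<1$,
$$G'(t)=-v\,\mathbb E_t\psi'(D(Y)-\varepsilon-vt)+\sum_i\mathbb E_t[(1-\xi_i)\zeta_i\phi_t(Y)]+\mathbb E_t\Big[\phi_t(Y)\sum_i\xi_i\zeta_i\Big].$$

By Lemma 9, the middle term is at most $v\,\mathbb E_t\sum_i|\partial_i\phi_t(Y)|$. By the chain rule and (1) applied to $D$, this is at most $v\,\mathbb E_t\psi'(D(Y)-\varepsilon-vt)$. So the first two terms have a nonpositive sum.

Given $U$, the variables $\xi_i\zeta_i$ are independent and centered. We may therefore replace $\phi_t$ by $\phi_t-1/2$ in the last term, and Cauchy–Schwarz gives
$$G'(t)\le\frac12\Big(\sum_i\mathbb E\xi_i\;\mathbb E_t\zeta_i^2\Big)^{1/2}\le\frac12\sqrt{\frac V{1-|t|}}.$$
Integrating yields $G(1)-G(-1)\le2\sqrt V$.

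As $\eta\to0$, (2) gives $\liminf G(1)\ge1-e_+$ and $\limsup G(-1)\le e_-$. Hence $1-2\,\mathrm{err}\le2\sqrt V$. ∎

### A.3 Proof of Theorem 7

We use the Berry–Esseen theorem and its Wasserstein version [3, Chapters 3 and 4].

**Fact 10.** *Let $S$ be a sum of independent centered variables, each bounded by $B$ in absolute value, with total variance $\sigma^2>0$. Its law is within $CB$ of $\mathcal N(0,\sigma^2)$ in $W_1$, and within $CB/\sigma$ in Kolmogorov distance.*

Let $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is concave and symmetric about $1/2$. If $\Gamma$ is standard normal and $0\le F\le1$, then $\mathbb E[\Gamma F]\le I(\mathbb EF)$, since the indicator of an upper tail maximizes the left side for a given mean. Coupling $S$ with $\sigma\Gamma$ therefore gives
$$\mathbb E[SF]\le\sigma I(\mathbb EF)+CB.\tag{4}$$
We also use that for $s,\eta,\delta\ge0$,
$$\Phi(-(1+\eta)s-\delta)\ge\Phi(-s)-\eta-\delta,\tag{5}$$
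which follows from $\Phi'\le1$ and $s\Phi'(s)\le1$. Below we write $T=T_b$.

**Part (a).** Take $r=(1-\gamma)\varepsilon$ and
$$\phi(z)=\min\Big\{1,\frac{(D(z)-r)_+}{2\gamma\varepsilon}\Big\},\qquad G(t)=\mathbb E_t\phi(Y).$$
Then $\operatorname{Lip}(\phi)\le1/(2\gamma\varepsilon)$, and (2) gives $G(1)-G(-1)\ge1-2\,\mathrm{err}$.

Fix $|t|<1$. Put $\xi_i(u)=\mathbf 1\{u\notin K_i'\}$ and $\xi=\sum_i\xi_i$. By Lemma 9 and (1),
$$G'(t)\le\frac{2\beta}{\gamma\varepsilon}+\mathbb E_t\Big[\phi(Y)\sum_i\xi_i(U)\zeta_i\Big].\tag{6}$$
Here $|\zeta_i|\le2\beta$ and $\mathbb E_t\zeta_i^2=b_i^2/(1-t^2b_i^2)$. Given $U=u$, the sum in (6) thus has variance at most $T(\xi(u))/(1-\beta^2)$.

Define $I_\gamma(s)=I(\gamma+(1-2\gamma)s)$. On $[0,1]$, this function is concave, has a Lipschitz constant depending only on $\gamma$, and satisfies $\max\{I(s),I(\gamma)\}\le I_\gamma(s)\le1$. Let
$$q(u)=I_\gamma\big(\mathbb E_t\phi(Ax+u)\big).$$
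Then $\operatorname{Lip}(q)\le C_\gamma/\varepsilon$, and Jensen's inequality gives $\mathbb Eq(U)\le I_\gamma(G(t))$. Applying (4) conditionally on $U$ bounds the expectation in (6) by
$$(1-\beta^2)^{-1/2}\,\mathbb E\big[q(U)\sqrt{T(\xi(U))}\big]+C\beta.$$

By concavity, there is $\lambda\in[0,\beta^2]$ with $T(j)\le T(m/r)+\lambda(j-m/r)$ for all $j\ge0$. Lemma 8(b) now gives
$$\mathbb E[q\,T(\xi)]\le T(m/r)\,\mathbb Eq+2\beta^2\operatorname{Lip}(q).$$
By Cauchy–Schwarz,
$$\mathbb E\big[q\sqrt{T(\xi)}\big]\le\sqrt{\mathbb Eq\cdot\mathbb E[q\,T(\xi)]}\le\sqrt{T(m/r)}\;\mathbb Eq+C_\gamma\beta/\sqrt\varepsilon.$$
Combining these estimates,
$$G'(t)\le\sqrt{\frac{T(m/r)}{1-\beta^2}}\;I_\gamma(G(t))+C_\gamma\frac\beta\varepsilon.\tag{7}$$

Set $\widetilde G=\gamma+(1-2\gamma)G$. Concavity gives $T(m/r)\le T(m/\varepsilon)/(1-\gamma)$. Dividing (7) by $I(\widetilde G)=I_\gamma(G)\ge I(\gamma)$, we find that the derivative of $\Phi^{-1}(\widetilde G)$ is at most
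$$\Sigma:=(1+\gamma)(1+\beta^2)\sqrt{T(m/\varepsilon)}+C_\gamma\beta/\varepsilon.$$
An interval of length $2\Sigma$ has Gaussian measure at most $1-2\Phi(-\Sigma)$. Therefore
$$1-2\,\mathrm{err}-2\gamma\le\widetilde G(1)-\widetilde G(-1)\le1-2\Phi(-\Sigma).$$
So $\mathrm{err}\ge\Phi(-\Sigma)-\gamma$, and (5) gives the stated bound.

Now suppose instead that $f$ depends on a set $J$ of at most $m/\varepsilon$ pixels. Take $G(t)=\mathbb E_t\mathbf 1\{f(x)=1\}$. Then $G'(t)=\mathbb E_t[\mathbf 1\{f=1\}\sum_{i\in J}\zeta_i]$, so (4) gives (7) directly. The remaining steps apply with $\mathrm{err}$ equal to the standard error.

**Part (b).** We may assume $\varepsilon\le1/2$, since otherwise a constant classifier suffices. After permuting coordinates and changing signs, assume $b_1\ge\dots\ge b_d\ge0$.

Let $p=\lceil1/\varepsilon\rceil-1$, so that $1-\varepsilon\le p\varepsilon<1$. Divide the first $\min\{d,mp\}$ pixels into consecutive blocks of size $p$, the last possibly shorter. The possible values of a block sum are spaced $2$ apart, and the adversary moves the sum by less than $1$. Rounding therefore recovers every clean block sum.

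Let $w_i$ be the average of $b$ over the block containing $i$, and let $w_i=0$ outside the blocks. A width-$m$ classifier can compute the sign of the clean value $\langle w,x\rangle$ from the rounded sums.

The vector $w$ is an orthogonal projection of $b$, so $\langle w,b\rangle=\|w\|_2^2$. The ranges of $b$ within the blocks sum to at most $\beta$, so $\sum(w_i-b_i)^2\le p\beta^2$, where the sum is over pixels in the blocks. Hence
$$\|w\|_2\ge\sqrt{T(mp)}-\beta\sqrt p\ge\sqrt{(1-\varepsilon)T(m/\varepsilon)}-\beta/\sqrt\varepsilon.$$
By (5), $\Phi(-\|w\|_2)\le e^*+C(\varepsilon+\beta/\sqrt\varepsilon)$.

The margin $y\langle w,x\rangle$ has mean $\|w\|_2^2$ and standard deviation between $\|w\|_2/2$ and $\|w\|_2$. Its centered summands are independent and bounded by $2\beta$. If $\|w\|_2>\sqrt\beta$, Fact 10 bounds the error by $\Phi(-\|w\|_2)+C\sqrt\beta$. Otherwise a constant classifier meets this bound. ∎

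## B Omitted proofs for the Bernoulli model

Given samples $(x^{(j)},y^{(j)})$, let $N_i=\sum_{j=1}^ny^{(j)}x_i^{(j)}$. Put $\hat\tau=\operatorname{artanh}(2\tau)\in[2\tau,3\tau]$. The likelihood of $\theta$ is proportional to $\prod_ie^{\hat\tau\theta_iN_i}$. Under the posterior, the $\theta_i$ are therefore independent with means $\tanh(\hat\tau N_i)$. Conditionally on the training set, a fresh example has law $\mathcal D_b$, where
$$b_i=2\tau\tanh(\hat\tau N_i).$$
For $n=\infty$, take $b=2\tau\theta$. In both cases, $R_\varepsilon(n,m)$ is the expectation of the least robust error of a width-$m$ classifier under $\mathcal D_b$. The analogous statement holds for $R_{\rm std}$. We write $\ell=\log(ed/k)\ge1$.

### B.1 Upper bound in Theorem 2

Let $\alpha=\frac\tau2\min\{1,\tau n,\tau\sqrt{n\ell}\}$, so that $k\alpha^2=\Lambda/4$ and $\alpha\le1/8$. The learner selects
$$J=\big\{i:\ |N_i|\ge s\big\},\qquad s=\tfrac14\min\{n,\sqrt{n\ell}\}.$$

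**Lemma 11.** *Every $i\in J$ has $|b_i|\ge\alpha$. With probability at least $1-e^{-k/528}$, we have $|J|\ge k/132$.*

*Proof.* The first claim follows from $\hat\tau\ge2\tau$ and $\tanh u\ge\frac12\min\{1,u\}$ for $u\ge0$.

Under the uniform prior, the $N_i$ are i.i.d. Relative to a sum $S_n$ of $n$ uniform signs, their law has density proportional to $\cosh(\hat\tau N_i)$. This density increases with $|N_i|$, so $|N_i|$ stochastically dominates $|S_n|$.

Split $S_n$ into $j=\min\{n,\lceil\ell/4\rceil\}$ groups, each of size at least $n/(2j)$. Since $\mathbb ES_L^4\le3L^2$, the Paley–Zygmund inequality and symmetry give $\mathbb P[S_L\ge\sqrt{L/2}]\ge1/24$ for every $L$. If this event holds in each group, then $S_n\ge\sqrt{nj}/2\ge s$. Thus
$$\mathbb P[i\in J]\ge24^{-j}\ge e^{-\ell}/24\ge k/(66d).$$
The multiplicative Chernoff bound completes the proof. ∎

We prove the upper bound with $c=1/12672$. It is trivial for $\Lambda<48$, so assume $\Lambda\ge48$ and condition on a training set with $|J|\ge k/132$. Multiply each pixel in $J$ by $\operatorname{sgn}(N_i)$. The variables $yx_i$, $i\in J$, are then independent with means at least $\alpha$.

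**Case $\alpha\ge2\varepsilon$.** Output $\operatorname{sgn}\sum_{i\in J}x_i$. A robust error requires $\sum_{i\in J}yx_i\le\varepsilon|J|\le\alpha|J|/2$. By Hoeffding's inequality, this has probability at most $e^{-\alpha^2|J|/8}\le e^{-c\Lambda}$.

**Case $\alpha<2\varepsilon$.** Here $k=\Lambda/(4\alpha^2)>3/\varepsilon^2$. Since $k\le m/\varepsilon+2/\varepsilon^2$, we get $m/\varepsilon\ge k/3$.

Let $p$ be the largest odd integer with $p<1/\varepsilon$ and $p\le|J|$. Then $3p\ge p+2\ge\min\{1/\varepsilon,|J|\}$. Form $m'=\min\{m,\lfloor|J|/p\rfloor\}$ disjoint blocks of size $p$ in $J$. They satisfy
$$m'p\ge\min\{m/(3\varepsilon),\ |J|/3\}\ge k/396.$$
Output the majority of the signs of the block sums. As in Section 1.1, no perturbation changes any vote.

Write $p=2j+1$. The expected majority of $p$ independent signs with common mean $t\in[0,\alpha]$ has derivative
$$p\binom{2j}j4^{-j}(1-t^2)^j\ge\sqrt{p/2}\,(1-j\alpha^2)\ge\sqrt p/2.$$
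The last step uses $j\alpha^2\le1/8$, which follows from $p\alpha<2$ and $\alpha\le1/8$. By monotonicity of majority, each vote has correlation at least $\alpha\sqrt p/2$ with $y$. Hoeffding's inequality bounds the error by $e^{-m'p\alpha^2/8}\le e^{-c\Lambda}$.

In both cases, adding the failure probability $e^{-k/528}\le e^{-c\Lambda}$ from Lemma 11 proves the bound. ∎

### B.2 Lower bound in Theorem 2

We first show that under any $\mathcal D_b$, every width-$m$ classifier has robust error at least
$$\tfrac12-\sqrt{5T_b(k)}.\tag{8}$$
Let $H=\{i:|b_i|>\varepsilon/2\}$. If $|H|>k$, then $k<d$ and hence $k\ge1/\varepsilon^2$. In this case $T_b(k)\ge1/4$, and (8) is trivial. Otherwise $\sum_{i\in H}b_i^2\le T_b(k)$. Also $T_b(4m/\varepsilon)\le4T_b(m/\varepsilon)\le4T_b(k)$. Theorem 6 with $r=\varepsilon/2$ gives (8).

It remains to show that $\mathbb ET_b(k)\le576\Lambda$. Since $|b_i|\le\min\{2\tau,6\tau^2|N_i|\}$, we always have
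$$T_b(k)\le\min\{4k\tau^2,\ 36k\tau^4n^2\}.$$
This handles the first two terms of the minimum defining $\Lambda$. The third term matters only when $n\tau^2\le1$, which we now assume.

Write $N_i=2\tau n\theta_i+X_i$, so that $N_i^2\le8n+2X_i^2$. Hoeffding's lemma gives $\mathbb Ee^{\lambda X_i}\le e^{n\lambda^2/2}$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,1/(2n))$ gives $\mathbb Ee^{X_i^2/(4n)}\le\sqrt2$.

Let $Q$ be the sum of the $k$ largest $X_i^2$. By Jensen's inequality,
$$\exp\Big(\frac{\mathbb EQ}{4nk}\Big)\le\frac1k\sum_{i=1}^d\mathbb Ee^{X_i^2/(4n)}\le\frac{\sqrt2\,d}k.$$
Hence $\mathbb EQ\le4nk\ell$, and
$$\mathbb ET_b(k)\le36\tau^4(8nk+8nk\ell)\le576\,k\tau^4n\ell.$$
Averaging (8) now gives $R_\varepsilon(n,m)\ge\frac12-\sqrt{2880\Lambda}\ge\frac12-54\sqrt\Lambda$. ∎

### B.3 Proofs of Theorems 4 and 5

For Theorem 4, first let $\varepsilon<2\tau$. The classifier $\operatorname{sgn}\langle\theta,x\rangle$ is robustly correct unless $y\langle\theta,x\rangle\le\varepsilon d$. This margin has mean $2\tau d$, so Hoeffding's inequality gives the upper bound. For $\varepsilon>2\tau$, apply Theorem 6 with $\omega_i=2\tau$, $\chi_i=4\tau^2$ and $r=\varepsilon-2\tau$. ∎

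For Theorem 5, apply Theorem 7 to the posterior vector $b$, which always satisfies $\|b\|_\infty\le2\tau$. Average over the training set, let $\varepsilon$ and $\tau/\varepsilon$ tend to $0$, and then let $\gamma\to0$. Both $R_\varepsilon(n,m)$ and $R_{\rm std}(n,m/\varepsilon)$ equal
$$\mathbb E\,\Phi\big(-\sqrt{T_b(m/\varepsilon)}\big)+o(1),$$
uniformly in $d$, $m$ and $n$. For $n=\infty$, we have $T_b(m/\varepsilon)=4\tau^2\min\{d,m/\varepsilon\}$, which gives the explicit formula. ∎
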